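# The blow-up rate of the policy improvement algorithm under small control of the volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Policy Improvement Algorithm (PIA) for a family of uniformly elliptic control problems on $\mathbb R^d$, $d\ge2$, with constant coefficients. An action $a\in[-1,1]$ changes the covariance and the killing rate by an amount of order $\delta$ and costs $\delta(|a|+\eta a^2/2)$, where $\eta=e^{-\kappa/\delta}$. For small $\delta$ and $\alpha$-Hölder initial policies the payoffs always converge, while the policies and Hessians are governed by $\Lambda=\frac12e^{m\kappa/\alpha}$, with $m$ explicit. If $\Lambda<1$, the PIA terminates. If $\Lambda>1$, the Hessians and Bellman residuals can grow exponentially, and the worst growth factor per step tends to $\Lambda$ as $\delta\to0$. In that case the policies can also diverge on a set of positive Hausdorff dimension, which can be made close to $d$ by taking $\kappa$ large.

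## 1. Introduction

Howard's **Policy Improvement Algorithm (PIA)** [4] alternates between computing the payoff $V^{\pi_n}$ of a policy $\pi_n$ and choosing a policy $\pi_{n+1}$ that is greedy for this payoff. Jacka and Mijatović [6] gave general conditions for its convergence in continuous time. Two of them are the subject of this paper. Assumption (As4) asks that the Bellman residual vanish uniformly along a subsequence, and (As6) that the policies be precompact for locally uniform convergence. For diffusions, their treatment rests on a selection hypothesis ($\aleph3$), which they describe as very strong. A natural substitute is strong concavity in the action, under which the greedy action is a Lipschitz function of the payoff and its derivatives.

We ask how much of (As4) and (As6) survives under this substitute, and answer the question for a family of problems in which the control has a small effect on the volatility. We bound the growth of the residuals and show that, below an explicit threshold, the PIA stops after finitely many steps (Theorem 1). Above the threshold the residuals and Hessians can blow up exponentially, at a rate that matches the bound as the size of the control tends to zero (Theorem 2). The policies can then also oscillate forever on a set of positive dimension (Theorem 3).

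If only the drift is controlled, the payoffs converge exponentially fast [8]. With controlled volatility, Jacka, Mijatović and Širaj [7] assume a bound on the Hessians, and Huang, Wang and Zhou [5, §4.5] explain why such bounds are hard to obtain. For the entropy-regularised algorithm, Ma, Wang and Zhang [11] prove local $C^2$ convergence in dimension one. The closest earlier work is that of Tran, Wang and Zhang [15], who obtain uniform $C^{2,\alpha}$ bounds for that algorithm when the discount is large and the control of the covariance is sufficiently small. More recent results avoid pointwise Hessian bounds. They give convergence in Sobolev norms [12], of policies in $L^p_{\rm loc}$ [2], and of Hessians in measure [16].

Our regularisation is quadratic rather than entropic. In this setting we identify how small the control must be, and how fast pointwise bounds can fail otherwise. We know of no published example of exponential growth of the Hessians along the PIA for a uniformly elliptic problem.

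Section 2 describes the problem, Section 3 states the results and Section 4 gives examples. Section 5 contains the proofs.

## 2. The problem: setting and policies

### 2.1. Setting

Fix $d\ge2$, $\kappa>0$ and a symmetric positive definite matrix $\Gamma\ne I$ with $\operatorname{tr}\Gamma=d$. Write $H\phi$ for the Hessian of $\phi$ and put
$$\mathcal L\phi=\Delta\phi-\phi,\qquad \mathcal M\phi=\operatorname{tr}(\Gamma H\phi)-\phi .$$
For small $\delta>0$ and $a\in A=[-1,1]$, let
$$\mathcal L^a=\mathcal L+\delta a\mathcal M,\qquad f(a)=1+\delta a-\delta c(a),\qquad c(a)=|a|+\tfrac12\eta a^2,\qquad \eta=e^{-\kappa/\delta}.$$
The controlled process has no drift, has covariance $2(I+\delta a\Gamma)$ and is killed at rate $1+\delta a$. The controller maximises the expected integral of $f$ up to the killing time $\tau_\partial$. This is a discounted problem as in [6, §4.1], and it satisfies the hypotheses ($\aleph1$) and ($\aleph2$) made there.

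The payoff of a control $\Pi$ equals
$$1-\delta\,\mathbb E\int_0^{\tau_\partial}c(\Pi_t)\,dt. \tag{2.1}$$
Hence the value function is $V\equiv1$, and the only continuous optimal policy is $\pi\equiv0$.

### 2.2. Policies

A *policy* is a globally Hölder continuous map $\pi:\mathbb R^d\to A$. For $0<\alpha\le1$, let $\mathcal P_\alpha(L)$ be the set of policies with $|\pi(x)-\pi(x')|\le L|x-x'|^\alpha$, and let $\mathcal P_\alpha=\bigcup_L\mathcal P_\alpha(L)$.

The martingale problem of a policy is well posed [14]. For $\pi\in\mathcal P_\beta(L)$ with $\beta<1$, Schauder theory [10, Ch. 4] gives a unique bounded solution $w$ of $\mathcal L^\pi w=\delta c(\pi)$. Its $C^{2,\beta}_b$ norm is bounded in terms of $L$ and the data. By Itô's formula, $V^\pi=1+w$. With $\mu=\mathcal Lw$ and $U=\mathcal Mw$, the equation reads
$$\mu=\delta\,(c(\pi)-\pi U). \tag{2.2}$$

## 3. The policy improvement algorithm (PIA)

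The improvement of $\pi$ maximises $\mathcal L^aV^\pi+f(a)=\mu+\delta(aU-c(a))$ at every point. This expression is strongly concave in $a$, and its maximiser is the policy
$$\pi'=\psi(U),\qquad \psi(u)=\operatorname{sgn}(u)\min\{1,(|u|-1)^+/\eta\}.$$
So the PIA, $\pi_{n+1}=\pi_n'$, is well defined and involves no choices. Its *residual* is
$$R_n=\mathcal L^{\pi_{n+1}}V^{\pi_n}+f(\pi_{n+1}),\qquad 0\le R_n\le C(1+|HV^{\pi_n}|). \tag{3.1}$$

*Remark 1.* Suppose initial policies in $\mathcal P_\alpha(L)$ converge locally uniformly. Then so do $\pi_n$ and $R_n$, for each fixed $n$. This follows by induction from the Schauder bound, the Arzelà–Ascoli theorem and the uniqueness of $w$.

Let $\theta$ be uniformly distributed on the unit sphere and define
$$m=d\,\mathbb E(\theta^T\Gamma\theta-1)^+>0,\qquad \Lambda=\tfrac12e^{m\kappa/\alpha}.$$
From now on $\alpha\in(0,1]$ and $\varepsilon>0$ are fixed. "For small $\delta$" means for all $\delta<\delta_0(d,\Gamma,\kappa,\alpha,\varepsilon)$. In particular, $\delta_0$ depends neither on $n$ nor on $\pi_0$.

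### 3.1. Termination and the upper bound

The first result holds for every initial policy in $\mathcal P_\alpha$. It is proved in Section 5.1.

**Theorem 1.** *For small $\delta$, every $L\ge2$ and every $\pi_0\in\mathcal P_\alpha(L)$, the following hold.*

*(a) $V^{\pi_n}\to V$ uniformly.*

*(b) If $\Lambda<1$, then $\pi_n\equiv0$ for all sufficiently large $n$.*

*(c) If $\Lambda\ge1$, then $\|R_n\|_\infty+\|HV^{\pi_n}\|_\infty\le C_{L,\delta}(\Lambda+\varepsilon)^n$ for all $n$.*

### 3.2. Blow-up of residuals

The next theorem, proved in Section 5.3, shows that $\Lambda$ cannot be replaced by a smaller number.

**Theorem 2.** *Let $\Lambda-\varepsilon>1$. For small $\delta$ there are $L$ and $n_0$ with the following properties.*

*(a) For each $n\ge n_0$ there is a smooth $\pi_0\in\mathcal P_\alpha(L)$, supported in the unit ball, for which $R_n(0)$ and $|HV^{\pi_n}(0)|$ are at least $(\Lambda-\varepsilon)^n$.*

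*(b) There is a single $\pi_0\in\mathcal P_\alpha(2L)$ for which $\|R_n\|_\infty$ and $\|HV^{\pi_n}\|_\infty$ are at least $(\Lambda-\varepsilon)^n$ for all $n\ge n_0$.*

Thus (As4) can fail along every subsequence although the payoffs converge uniformly.

### 3.3. Divergence of policies

The same threshold governs (As6). The proof is in Section 5.4.

**Theorem 3.** *Let $\Lambda>1$. For small $\delta$ there are a compactly supported $\pi_0\in\mathcal P_\alpha$ and a compact null set $E$, of positive Hausdorff dimension at least*
$$d\,\frac{m\kappa-\alpha\log2}{m\kappa+d\log2}-\varepsilon,$$
*such that $\frac13\le(-1)^n\pi_n\le\frac23$ on $E$ for every $n$, while $\pi_n\to0$ pointwise off $E$. In particular, no subsequence of $(\pi_n)$ converges uniformly on compacts.*

## 4. Examples of the PIA

Take $d=2$ and $\Gamma=\operatorname{diag}(3/2,1/2)$. Then $m=1/\pi$, where in this section $\pi=3.14\ldots$.

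**Lipschitz initial policies.** The threshold is $\kappa=\pi\log2$. Below it, for small $\delta$, the PIA terminates from every Lipschitz policy. At twice this value the residual can nearly double at each step, and the policies can diverge on a set of dimension nearly $1/2$. So ($\aleph3$), which does not hold in our model, cannot be replaced by strong concavity in [6, Proposition 4].

**A critical exponent.** Let $\kappa=\frac12\pi\log2$. For each $\alpha>1/2$ and small $\delta$, the PIA terminates on all of $\mathcal P_\alpha$. For each $\alpha<1/2$ and small $\delta$, it can blow up from a policy in $\mathcal P_\alpha$.

*Remark 2.* The initial policies in Theorems 2 and 3 are specially constructed, and we make no claim about typical ones. In Theorem 2(b) the points where the residual is large move to infinity. We do not decide termination when $\Lambda=1$, nor whether the dimension in Theorem 3 is optimal.

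## 5. Proofs

The constants $C$ and those implicit in $O(\cdot)$ are independent of $\delta$, of the policy, of the scale and of the step. We take $\delta$ as small as needed. Write $r_j=e^{-j}$ and $A_j=\{r_{j+1}<|x|\le r_j\}$, and let $B_r$ be the closed ball of radius $r$ about $0$.

We have $U=\mu+T\mu$, where $T\mu=\operatorname{tr}((\Gamma-I)H\mathcal L^{-1}\mu)$. The operator $T$ is bounded on $L^2$. It is principal-value convolution with
$$k(x)=-\gamma(|x|)\,\frac{\theta^T\Gamma\theta-1}{|B_1|\,|x|^d},\qquad\theta=x/|x|.$$
Here $\gamma(r)$ is the multiple of $r^{d/2+1}K_{d/2+1}(r)$ with $\gamma(0)=1$, where $K_\nu$ is the modified Bessel function. Thus $0<\gamma\le1$, $\gamma(r)=1+O(r^2)$, and $\gamma$ decays exponentially. The kernel is even, has mean zero on spheres, and satisfies
$$|D^lk(x)|\le C_l|x|^{-d-l},\qquad \int_{A_j}k^+=\int_{A_j}k^-\le m. \tag{5.1}$$

Fix $\beta\in(0,1)$. For $j\ge0$ put
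$$N_j(h)=\sup_{R\ge r_j}\Big(\frac{r_j}R\Big)^{\beta}\Big(\frac1{|B_R|}\int_{B_R}h^2\Big)^{1/2},\qquad \omega_j(h)=\min_{z\in\mathbb R}N_j(h-z).$$
The first lemma is a form of the classical Campanato estimate for singular integrals [13].

**Lemma 4.** *Let $\mu$ be bounded and Hölder, and let $y_j=\int_{|x|>r_j}k\mu$. Then $y_j\to y_\infty:=T\mu(0)$, $|y_0|\le C\omega_0(\mu)$, and*
$$N_j(T\mu-y_j)+|y_{j+1}-y_j|\le C\omega_j(\mu).$$

*Proof.* Adding a constant to $\mu$ changes none of these quantities. So we may prove the bounds with $N_j(\mu)$ in place of $\omega_j(\mu)$. Those on $y_0$ and $y_{j+1}-y_j$ follow from the Cauchy–Schwarz inequality. For $R\ge r_j$ and $x\in B_R$,
$$T\mu(x)-y_j=T(\mu1_{B_{2R}})(x)+\int_{|x'|>2R}\big(k(x'-x)-k(x')\big)\mu(x')\,dx'-\int_{r_j<|x'|\le2R}k\mu .$$
Each term has root mean square at most $C(R/r_j)^\beta N_j(\mu)$ on $B_R$. For the first term, use $L^2$ boundedness. For the other two, sum (5.1) over dyadic annuli, using $\beta<1$ and $\beta>0$ respectively. $\square$

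**Lemma 5.** *Let $\pi$ be a policy with improvement $\pi'$. Take $\mu$ from (2.2) and $y_j$ from Lemma 4, and put $o_j=\omega_j(\pi)\le1$.*

*(i) We have $|y_0|\le C\delta$ and $\omega_j(\mu)\le C\delta(1+|y_j|)o_j$. For $j\le l\le\infty$,*
$$|y_l-y_j|\le(1+|y_j|)\Big(\exp\Big(C\delta\sum_{j\le i<l}o_i\Big)-1\Big).$$

*(ii) $y_{j+1}-y_j=\delta\int_{A_j}k\,(|\pi|-\pi y_j)+O(\delta^2(1+|y_j|))$.*

*(iii) $\omega_j(\pi')\le o_j/\eta$. If $|y_j|\le1-\epsilon$ for a fixed $\epsilon>0$, then $N_j(\pi')\le C\delta o_j/\epsilon$.*

*(iv) If $\pi$ is itself an improvement, then $1+|y_{j+1}|\le e^{m\delta+C\delta^2}(1+|y_j|)$.*

*Proof.* By (2.2), $\mu=\delta F(\pi,T\mu)$, where $F(a,y)=(c(a)-ay)/(1+\delta a)$. Choose $a\in A$ with $N_j(\pi-a)=o_j$. Then
$$N_j\big(\mu-\delta F(a,y_j)\big)\le C\delta(1+|y_j|)o_j+C\delta N_j(T\mu-y_j).$$
By Lemma 4, the last term can be absorbed on the left. This proves the bound on $\omega_j(\mu)$, and Lemma 4 then gives the rest of (i). It also shows that $z=y_j+\delta F(a,y_j)$ satisfies
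$$N_j(U-z)\le C\delta(1+|z|)o_j,\qquad |z-y_j|\le C\delta(1+|y_j|). \tag{5.2}$$
For (ii), integrate (2.2) against $k$ on $A_j$, and use (5.2) and $\eta\le\delta$.

The function $\psi$ is bounded, is $1/\eta$-Lipschitz, and is constant on each side of $[-2,2]$. Hence
$$|\psi(u)-\psi(z)|\le \frac{C|u-z|}{\eta(1+|z|)}.$$
If $|z|\le1-\epsilon/2$, we also have $|\psi(u)|\le2|u-z|/\epsilon$. Together with (5.2), these bounds give (iii).

If $z\ge0$, then $\psi(u)^-\le|u-z|/(1+|z|)$, and if $z\le0$ the same bound holds for $\psi(u)^+$. So at each scale $j$, the positive or the negative part of an improvement has $N_j\le C\delta$. Now let $\pi$ be an improvement and discard this part in (ii). The main term becomes $\delta(1\mp y_j)\int_{A_j}k\pi^\pm$, and (5.1) gives (iv). $\square$

### 5.1. Proof of Theorem 1

The problem is translation invariant, so it suffices to make uniform estimates at the origin. A superscript $n$ refers to $\pi_n$.

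Choose $\beta<\alpha$ and $0<s<m^{-1}\log2$ such that $e^{m(\kappa/\beta-s)}$ is less than $1$ in case (b), and less than $\Lambda+\varepsilon/2$ in case (c).

By Lemma 5(i) and (iii), $N_0(\pi_{n+1})\le C\delta N_0(\pi_n)$. Hence $c(\pi_n)\to0$ in $L^d$, uniformly over unit balls. Krylov's estimate [9, Ch. 2] bounds the expected integral of a function along the process, up to the exit from a unit ball, by $C$ times its $L^d$ norm on that ball. The number of successive unit displacements before killing has bounded mean. So (2.1) gives (a).

Put $J=\lfloor s/\delta\rfloor$ and $\epsilon=(2-e^{ms})/2$. We claim that, for a constant $M\ge1$ independent of $\delta$,
$$\sum_{j<(n-1)J}o^n_j\le M\qquad(n\ge1). \tag{5.3}$$
The sum is empty for $n=1$. Suppose (5.3) holds for $n$. Lemma 5(i) gives $|y_j^n|\le CM\delta$ for $j\le(n-1)J$. Part (iv) then gives
$$1+|y^n_j|\le(1+CM\delta)e^{(m+C\delta)s}\le2-\epsilon\qquad(j\le nJ).$$
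By (iii), $\sum_{j<nJ}o_j^{n+1}\le C\delta(M+J)/\epsilon$. This is at most $M$ if $M=1+2Cs/\epsilon$ and $\delta$ is small. The claim follows.

Since $L\ge2$, we have $\pi_0\in\mathcal P_\beta(L)$, and (iii) yields $o_j^n\le L\eta^{-n}e^{-\beta j}$. Therefore $\sum_{j\ge j_n}o^n_j\le C$, where
$$j_n=\max\big\{(n-1)J,\ \lceil(n\kappa/\delta+\log L)/\beta\rceil\big\}.$$

In case (b), $j_n=(n-1)J$ for large $n$. Then $\sum_jo^n_j\le M+C$, so $y^n_\infty=O(\delta)$. Consequently
$$U^n(0)=y^n_\infty+\delta F(\pi_n(0),y^n_\infty)=O(\delta),$$
and $\pi_{n+1}(0)=0$.

In case (c), apply Lemma 5(iv) between $(n-1)J$ and $j_n$, and part (i) elsewhere. This gives
$$\sup_j(1+|y_j^n|)\le Ce^{(m\delta+C\delta^2)(j_n-(n-1)J)}\le C_{L}(\Lambda+\varepsilon/2)^n .$$
Lemma 4 remains true with any traceless symmetric matrix in place of $\Gamma-I$. Moreover $\Delta w=\mu+w$ and $|w|\le1$. Hence
$$|Hw^n(0)|\le C\Big(1+|\mu^n(0)|+\sum_j\omega_j(\mu^n)\Big)\le C(1+j_n)\sup_j(1+|y_j^n|).$$
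Since $j_n$ grows linearly in $n$, this and (3.1) prove (c). $\square$

### 5.2. Running the PIA backwards

Theorems 2 and 3 rest on constructing a policy whose improvement is exactly prescribed. We build the payoff first and read the policy off (2.2). The tools are two standard devices: logarithmic cut-offs and a weighted Wiener algebra.

For $0<\tau\le1$ and $h(x)=\int e^{i\xi\cdot x}\hat h(d\xi)$, put
$$\|h\|_\tau=\int(1+\tau|\xi|)^\alpha|\hat h|(d\xi).$$
This is a translation-invariant Banach algebra norm with the following properties.

- $|h|\le\|h\|_\tau$, and $h$ has $\alpha$-Hölder constant at most $2\tau^{-\alpha}\|h\|_\tau$.
- $\|h(t\,\cdot)\|_\tau\le\|h\|_\tau$ for $0\le t\le1$.
- $\|h\|_{\tau'}\le(\tau'/\tau)^\alpha\|h\|_\tau$ for $\tau'\ge\tau$.
- A *bump at scale* $r\ge\tau$, meaning a function supported in $B_{Cr}$ with $|D^lh|\le C_lr^{-l}$ for all $l\ge0$, has $\|h\|_\tau\le C$.

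Let $K=\lceil\delta^{-1/2}\rceil$. Fix a smooth radial $\chi$ with $1_{B_1}\le\chi\le1_{B_e}$, and set $\chi_j=\chi(\cdot/r_j)$ and $\chi_\infty=0$. For an interval $I=[i,j]$ with integer endpoints $i<j\le\infty$, put
$$S_I=\{r_j\le|x|\le r_i\},\qquad I^{(l)}=[i-lK,\,j+lK],\qquad \zeta_I=\frac1K\sum_{l=1}^K(\chi_{i-l+1}-\chi_{j+l}).$$
Then $0\le\zeta_I\le1$, $\zeta_I=1$ on $S_I$, and $\zeta_I=0$ off $S_{I^{(1)}}$. Call $I$ *admissible* if the finite endpoints of $I$ and $I^{(2)}$ lie in $[K,\log(1/\tau)]$.

The next lemma prescribes one of $\mathcal Lw$ and $\mathcal Mw$ on a shell while hardly changing the other.

**Lemma 6.** *Let $\sigma=\pm1$ and $\{\mathcal A,\mathcal B\}=\{\mathcal L,\sigma\mathcal M\}$, and let $I$ be admissible. Let $g,h$ be smooth, with $h$ supported in $S_I$, $\|g-1\|_\tau\le1/K$ and $\|h\|_\tau\le1/K$. Then there is a smooth $v$, supported in $S_{I^{(2)}}$, such that*
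$$g+\mathcal Av=h\ \text{ on }S_I,\qquad g+\mathcal Av\ge0\ \text{ off }S_I,$$
$$\mathcal Av\le CK^{-1/2},\qquad|\mathcal Bv|\le CK^{-1/2},\qquad\|\mathcal Av\|_\tau+\|\mathcal Bv\|_\tau\le C.$$

*Proof.* Write $\zeta=\zeta_{I^{(1)}}$ and $\epsilon=K^{-1/2}$. We first show that a smooth $u$ with $u(0)=0$ and $\nabla u(0)=0$ satisfies
$$\|\mathcal A(\zeta u)\|_\tau\le C\|Hu\|_\tau,\qquad|\mathcal A(\zeta u)-\zeta\mathcal Au|\le CK^{-1}\|Hu\|_\tau, \tag{5.4}$$
and likewise for $\mathcal B$. We have
$$\nabla u(x)=\int_0^1Hu(tx)x\,dt,\qquad u(x)=\int_0^1(1-t)\,x^THu(tx)x\,dt.$$
So, for each $\chi_j$ occurring in $\zeta$, both $\chi_j\mathcal Au$ and the commutator $\mathcal A(\chi_ju)-\chi_j\mathcal Au$ are sums of bumps multiplied by averages of dilates of $Hu$. Their norms are at most $C\|Hu\|_\tau$. The commutators for different $j$ are nonzero on disjoint annuli. Averaging gives (5.4).

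Since $\Gamma$ is not a multiple of $I$, there is a quadratic form $Q$, with coefficients $O(1)$, such that $\mathcal AQ=-(1-\epsilon)\pm Q$ and $\mathcal BQ=\pm Q$. Put $v_1=\zeta Q$ and $g_1=g+\mathcal Av_1$. The support of $\zeta$ lies in $B_{r_K}$, so (5.4) gives
$$\mathcal Av_1=-(1-\epsilon)\zeta+O(1/K),\qquad\mathcal Bv_1=O(1/K),\qquad g_1\ge\epsilon-C/K.$$
On $S_{I^{(1)}}$ we have $g_1=\epsilon+(g-1)\pm Q$. Hence $h_1=h-\zeta_Ig_1$ is supported in $S_{I^{(1)}}$ and $\|h_1\|_\tau\le C\epsilon$.

As $\Gamma$ is positive definite, the symbol of $\mathcal A$ is comparable to $1+|\xi|^2$ in modulus. So $\mathcal A^{-1}h_1$ and its first two derivatives have norm at most $C\epsilon$. Choose a solution $u_0$ of $\mathcal Au_0=0$ with the same value and gradient at $0$ as $\mathcal A^{-1}h_1$. It can be taken to be a combination of $2d$ fixed real exponentials, with coefficients $O(\epsilon)$. Put
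$$v_2=\zeta\,(\mathcal A^{-1}h_1-\chi_0u_0).$$
Then $\mathcal Av_2=h_1$ on $S_{I^{(1)}}$. By (5.4), $|\mathcal Av_2|\le C\epsilon/K$ elsewhere, and $\|\mathcal Av_2\|_\tau+\|\mathcal Bv_2\|_\tau\le C\epsilon$.

Take $v=v_1+v_2$. On $S_{I^{(1)}}$ we have $g+\mathcal Av=(1-\zeta_I)g_1+h$. Elsewhere $g+\mathcal Av\ge\epsilon-C/K>0$. The remaining bounds follow from those on $v_1$ and $v_2$. $\square$

Fix $m'\in(0,m)$. For $\sigma=\pm1$, choose a smooth $\phi_\sigma$ on the sphere, supported where $\sigma(\theta^T\Gamma\theta-1)>0$, such that
$$0\le\phi_\sigma<1,\qquad d\,\mathbb E\big[\sigma(\theta^T\Gamma\theta-1)\phi_\sigma(\theta)\big]=m'.$$
From now on
$$J=\lceil\log2/(m'\delta)\rceil,\qquad J'=J+3K.$$

**Proposition 7.** *Let $\sigma=\pm1$, let $i\ge0$ be an integer and let $\tau\le r_{i+J+K}$. Suppose we are given:*

- *a finite set $Z\subset\mathbb R^d$ with $\sum_{z'\ne z}(r_i/|z-z'|)^d\le\delta$ for each $z\in Z$;*
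- *finitely many admissible intervals $I$, called blocks and gaps, whose enlargements $I^{(2)}$ are disjoint subsets of $[i+J+K,\infty]$, the gaps being bounded;*
- *a function $q=\sum q_{z,I}$ with values in $[0,1]$, the sum being over $z\in Z$ and blocks $I$, where $q_{z,I}$ is smooth, is supported in $z+S_I$, and satisfies $\|q_{z,I}\|_\tau\le\delta^2/\eta$.*

*Then there is a smooth $p:\mathbb R^d\to[0,1]$, supported in $Z+B_{r_i}$, such that the improvement of $\sigma p$ is $-\sigma q$. Moreover, for every $z\in Z$:*

*(a) $p=0$ on $z+S_I$ if $I$ is a gap, and $\frac13\le p\le\frac23$ on $z+S_I$ if $I$ is a block.*

*(b) Let $I$ be one of the closed intervals into which the gaps cut $[i,\infty]$. If $I$ contains at most two blocks, then $\|p1_{z+S_I}\|_\tau\le\delta^{-2}$.*

*Proof.* We look for a smooth $w$, bounded with its derivatives, such that $\mu=\mathcal Lw$ and $W=\sigma\mathcal Mw$ satisfy
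$$W\le\tfrac12,\qquad0\le\mu\le\delta(1-W), \tag{5.5}$$
$$W=-1-\eta q\ \text{ on the sets }z+S_I\text{ with }I\text{ a block},\qquad W\ge-1\ \text{ elsewhere}. \tag{5.6}$$
Given such a $w$, define
$$p=\frac{2\mu/\delta}{1-W+\sqrt{(1-W)^2+2\eta\mu/\delta}}. \tag{5.7}$$
This function is smooth, takes values in $[0,1]$ and solves $\mu=\delta(c(p)-pW)$. By (2.2), the payoff of $\sigma p$ is $1+w$. Its improvement is $\sigma\psi(W)=-\sigma q$.

*Step 1: bringing $W$ close to $-1$.* Let $\lambda(x)$ be $\log(r_i/|x|)$ truncated to $[0,J]$. With a constant $C_1$ to be chosen, put
$$\mu_0=\delta(1-C_1\delta)\,e^{m'\delta\lambda}\phi_\sigma(\theta)\,(\chi_{i+1}-\chi_{i+J})+\delta\chi_{i+J+1},\qquad W_0=\sigma(\mu_0+T\mu_0).$$
Writing $\varrho=|x|+r_{i+J}$, we have $|D^l\mu_0(x)|\le C_l\delta\varrho^{-l}$.

To estimate $T\mu_0$ near $x$, split $\mu_0$ smoothly into a part within distance $\varrho/2$ of $x$ and a remainder. Use the cancellation of $k$ for the first part and (5.1) for the second. Since $\mu_0$ is radial on $B_{r_{i+J}}$, we obtain
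$$T\mu_0(x)=\int_{|x'|>|x|}k\mu_0+O(\delta),\qquad|D^lW_0(x)|\le C_l\delta\varrho^{-l}\quad(l\ge1). \tag{5.8}$$
Evaluating the integral in polar coordinates gives
$$W_0=-(1-C_1\delta)(e^{m'\delta\lambda}-1)+O(\delta),$$
where the error is independent of $C_1$ as long as $C_1\delta\le1$. Since $e^{m'\delta J}=2+O(\delta)$, we can fix $C_1$ so that $W_0\ge-1+2\delta$ everywhere.

Begin with $w=\sum_{z\in Z}\mathcal L^{-1}\mu_0(\cdot-z)$. The balls $z+B_{r_i}$ are disjoint. At a point whose nearest centre is $z$, the other centres contribute at most $C_l\delta^2r_i^{-l}$ to $D^lW$, by (5.1) and the hypothesis on $Z$. Thus
$$W\ge-1+\delta,\qquad 1-W=e^{m'\delta\lambda(\cdot-z)}+O(\delta).$$
As $\max\phi_\sigma<1$, condition (5.5) holds.

*Step 2: exact corrections.* Work at one centre, taken to be $0$, and write $\chi_*=\chi_{i+J+K}$. On the support of $\chi_*$ we have $\mu=\delta$. Also $W(0)=-1+b\delta$ with $1\le b\le C$. By (5.8), the function
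$$g=1+\chi_*\,\frac{W-W(0)}{b\delta}$$
satisfies $\|g-1\|_\tau\le Ce^{-K}\le1/K$. Moreover $W+1=b\delta g$ on $B_{r_{i+J+K}}$.

For each block $I$, apply Lemma 6 with $\mathcal A=\sigma\mathcal M$, this $g$, and $h=-\eta q_{0,I}/(b\delta)$, whose norm is at most $\delta$. Add $b\delta v$ to $w$. On $S_{I^{(2)}}$ this gives (5.6), together with $W=-1+O(\delta)$ and $\mu=\delta(1+O(K^{-1/2}))$.

For each gap $I$, apply Lemma 6 with $\mathcal A=\mathcal L$, $g=1$ and $h=0$. Add $\delta v$ to $w$. Then $\mu=0$ on $S_I$, and $0\le\mu\le\delta(1+CK^{-1/2})$ on $S_{I^{(2)}}$. The function $W$ changes by $O(\delta K^{-1/2})$, so it stays above $-1$.

All these corrections have disjoint supports. Hence (5.5) and (5.6) hold, and (a) follows from (5.7).

*Step 3: the norm.* By (5.7) and (5.8), the function $(1-\chi_*)p1_{B_{r_i}}$ is a sum of $O(J+K)$ bumps. Its norm is at most $C/\delta$.

Let $I$ be as in (b). Choose a cut-off $\zeta$, of norm at most $C$, which equals $1$ on $S_I$ and falls to $0$ within the adjacent gaps. Then $\chi_*p1_{S_I}=\zeta\chi_*p$. At most four corrections meet the support of $\zeta\chi_*$. On this support, therefore, $\mu/\delta$ and $W+1$ agree with functions $u_1$ and $u_2$ satisfying $\|u_1\|_\tau\le C$ and $\|u_2\|_\tau\le C\delta$.

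Formula (5.7) has the form $p=u_1\Phi(\eta u_1,u_2)$, with $\Phi$ a fixed function analytic near $(0,0)$. Its power series converges in the algebra, so $\|\zeta\chi_*p\|_\tau\le C$. The total is at most $C/\delta\le\delta^{-2}$. $\square$

### 5.3. Proof of Theorem 2

Choose $m'<m$ with $\frac12e^{m'\kappa/\alpha}>\Lambda-\varepsilon$, and put $D=\alpha^{-1}\log(\delta^4/\eta)$. As $\delta\to0$,
$$m'\delta(D-J')\to m'\kappa/\alpha-\log2>\log(\Lambda-\varepsilon)>0. \tag{5.9}$$
Fix a small $\delta$, so that in particular $D>J'$, and let $n$ be large. Define
$$M=\lceil\sqrt n\rceil,\qquad i_t=tJ',\qquad\tau_t=\exp\big(-J'-D\min\{t,n-M\}\big).$$
We construct the policies $\pi_t=(-1)^tp_t$ for $t=n,n-1,\dots,0$.

*The last policy.* Put
$$\ell=\lceil1/\delta\rceil,\qquad N=\Big\lfloor\frac{(n-M)D-nJ'}{\ell+20K}\Big\rfloor .$$
For large $n$ we have $1\le N\le2^M$. Starting at $i_n$, lay out $N$ blocks $[a_l,b_l]$ of length $\ell$. Separate blocks $l$ and $l+1$ by a gap of length $10K(\nu(l)+1)$, where $2^{\nu(l)}$ is the largest power of $2$ dividing $l$. The first $l$ gaps have total length at most $20Kl$, so $b_N\le\log(1/\tau_n)$. With $\sigma=(-1)^n$, let
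$$p_n=\phi_\sigma(\theta)\sum_{l=1}^N(\chi_{a_l+1}-\chi_{b_l}).$$
The part of $p_n$ on each block has $\tau_n$-norm at most $C\ell\le\delta^{-2}$. In what follows we regard the last block as $[a_N,\infty]$.

*Merging the blocks.* The norm of $p_n$ as a whole may be too large for Proposition 7, so we merge the blocks in pairs. For $s=1,\dots,M$, apply the proposition with
$$Z=\{0\},\qquad i=i_{n-s},\qquad\tau=\tau_n,\qquad q=p_{n-s+1}$$
and the sign $(-1)^{n-s}$. As blocks, take the intervals into which the previous gaps cut $[i_{n-s+1},\infty]$. As new gaps, take the original gaps with $\nu(l)\ge s$, shortened by $5Ks$ at each end.

Each previous gap has length at least $10K$, and each new gap lies $5K$ inside a previous one. So the intervals are admissible and their enlargements are disjoint. Every second gap survives, so each interval cut out by the new gaps contains at most two blocks. By part (b) of the proposition, the corresponding pieces of $p_{n-s}$ have norm at most $\delta^{-2}\le\delta^2/\eta$, and the construction continues.

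After $M$ steps no gap is left. Thus $\|p_{n-M}\|_{\tau_{n-M}}\le\delta^{-2}$.

*Gaining regularity.* Let $t<n-M$. Suppose $p_{t+1}$ is supported in $B_{r_{i_{t+1}}}$ and $\|p_{t+1}\|_{\tau_{t+1}}\le\delta^{-2}$. Then
$$\|p_{t+1}\|_{\tau_t}\le e^{\alpha D}\delta^{-2}=\delta^2/\eta .$$
The single block $[i_{t+1},\infty]$ is admissible for $\tau_t$, because $D>J'$. Proposition 7, with $i=i_t$ and no gaps, yields $p_t$ with $\|p_t\|_{\tau_t}\le\delta^{-2}$.

We end with a smooth $\pi_0$, supported in $B_1$, whose $n$-th iterate is $\sigma p_n$. It belongs to $\mathcal P_\alpha(L)$ with $L=2\delta^{-2}e^{\alpha J'}$, which does not depend on $n$.

*The residual.* Apply Lemma 5, with $\beta=1/2$, to $\pi_n=\sigma p_n$, and put $u_j=1-\sigma y_j$. The policy is supported in $S_{[i_n,b_N]}$, so
$$\sum_{j<i_n}o_j+\sum_{j\ge b_N}o_j\le C.$$
In particular $u_{i_n}=1+O(\delta)$. As long as $u_j\ge1/2$, part (ii) gives
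$$u_{j+1}\ge u_j\exp(\delta g_j-C\delta^2),\qquad g_j=-\int_{A_j}\sigma kp_n\in[0,m].$$
For $\ell-2$ indices in each block we have $g_j\ge m'-\delta$. The first $l$ gaps have total length at most $20Kl=O(\delta^{1/2}\ell l)$. Hence the partial sums of the exponents, starting from $i_n$, are at least $-C\delta^2$, and the condition $u_j\ge1/2$ persists up to $b_N$.

Using part (i) beyond $b_N$, we obtain
$$\log u_\infty\ge m'\delta N\ell\,(1-C\delta^{1/2})-C.$$
Since $\pi_n(0)=0$, we have $\mu(0)=0$ and $U(0)=y_\infty$. Thus $R_n(0)\ge\delta(|y_\infty|-2)$, and
$$\liminf_{n\to\infty}\frac1n\log R_n(0)\ge m'\delta(D-J')(1-C\delta^{1/2}).$$
By (5.9), the right-hand side exceeds $\log(\Lambda-\varepsilon)$ for small $\delta$. The bound on the Hessian follows from (3.1). This proves (a).

*A single initial policy.* Denote the policy just constructed by $\pi^{(n)}$. By Remark 1, there is a radius $\varrho_n\ge2$ such that every policy in $\mathcal P_\alpha(2L)$ agreeing with $\pi^{(n)}$ on $B_{\varrho_n}$ has at least half its value of $R_n(0)$. Choose disjoint balls $x_n+B_{\varrho_n}$ and let
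$$\pi_0=\sum_{n\ge n_0}\pi^{(n)}(\cdot-x_n)\in\mathcal P_\alpha(2L).$$
The residuals $R_n(x_n)$ of this policy obey the same lower bound on the exponential rate. After increasing $n_0$, this proves (b). $\square$

### 5.4. Proof of Theorem 3

Choose $m'<m$ and $g>0$ such that, with $s=\log2/m'$,
$$dg+\alpha(s+g)<\kappa. \tag{5.10}$$
This is possible because $\Lambda>1$. The supremum of $dg/(s+g)$ over such choices is $d(m\kappa-\alpha\log2)/(m\kappa+d\log2)$. We make a choice within $\varepsilon/2$ of it.

Put $G=\lfloor g/\delta\rfloor$, $i_t=t(J'+G)$ and $\tau_t=r_{i_t+J'}$. Let $\mathcal D$ be the set of points of $\mathbb Z^d$ of length at most $e^{G-K}/2$. Its cardinality $N$ satisfies $C^{-1}e^{d(G-K)}\le N\le e^{dG}$. Define
$$Z_0=\{0\},\qquad Z_{t+1}=Z_t+e^Kr_{i_{t+1}}\mathcal D,\qquad E=\bigcap_t\,(Z_t+B_{r_{i_t}}).$$
The $N$ balls of radius $r_{i_{t+1}}$ about the children of $z\in Z_t$ are disjoint and lie in $z+B_{\tau_t}$. So $E$ is a self-similar null set of dimension $\log N/(J'+G)$, by [3, Ch. 9]. This dimension tends to $dg/(s+g)>0$ as $\delta\to0$.

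Fix $z\in Z_t$, and group the other points by the number $u$ of generations back to their last common ancestor with $z$. Since $\sum|\xi|^{-d}\le CG$ over nonzero lattice points of length at most $e^G$,
$$\sum_{z'\ne z}\Big(\frac{r_{i_t}}{|z-z'|}\Big)^d\le CGe^{-dK}\sum_{u\ge1}\big(Ne^{-d(J'+G)}\big)^{u-1}\le\delta .$$
Thus $Z_t$ satisfies the hypothesis of Proposition 7 with $i=i_t$.

Fix $n$ and put $p_n=0$. Suppose $p_{t+1}$ is a sum of smooth pieces, one in each ball of generation $t+1$, each of $\tau_{t+1}$-norm at most $\delta^{-2}$. By (5.10), the sum of the pieces belonging to the children of a point of $Z_t$ has $\tau_t$-norm at most
$$Ne^{\alpha(J'+G)}\delta^{-2}\le\delta^2/\eta .$$
Apply Proposition 7 with $Z=Z_t$, $i=i_t$, $\sigma=(-1)^t$, the single block $[i_t+J',\infty]$ and no gaps. It gives a function $p_t$ of the same form.

We arrive at an initial policy whose iterates satisfy, for all $t<n$,
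$$\operatorname{supp}\pi_t\subset Z_t+B_{r_{i_t}},\qquad\tfrac13\le(-1)^t\pi_t\le\tfrac23\ \text{ on }E. \tag{5.11}$$
These initial policies are supported in $B_1$, and their $\alpha$-Hölder constants are bounded independently of $n$. A subsequence therefore converges uniformly to some $\pi_0\in\mathcal P_\alpha$. By Remark 1, the iterates of $\pi_0$ satisfy (5.11) for every $t$. In particular they tend to $0$ pointwise off $E$.

A locally uniform limit of a subsequence would be continuous, would vanish on the dense complement of $E$, and would have modulus at least $1/3$ on $E$. No such function exists. $\square$
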